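# The Nishimori–Bethe relation without random graphs: zero modes of the Bethe-Hessian on graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dall'Amico, Couillet and Tremblay argued that, on weighted Erdős–Rényi graphs, the smallest eigenvalue of the Bethe-Hessian returns to zero at the Nishimori temperature $\beta_{\rm N}$. We prove that this relation needs neither a random graph nor Ising spins. Take any bounded-degree graphs of girth $\gg\log\log n$, coupling strengths bounded away from $0$ and $\infty$, and spins in a nontrivial irreducible compact group of $r\times r$ unitary matrices. Then the Bethe-Hessian is asymptotically positive semidefinite at all $\beta\ge\beta_{\rm N}$, and the girth condition is sharp. If an associated percolation is supercritical, a negative eigenvalue appears just below $\beta_{\rm N}$, so $\beta_{\rm N}$ can be estimated with no model of the graph. If the graphs are also expanders of minimum degree at least two, an arbitrarily small explicit diagonal correction isolates exactly $r$ near-zero modes. We compute their overlap with the hidden labels.

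**Keywords:** Nishimori line, Bethe-Hessian, non-backtracking matrix, group synchronization.

## 1 Introduction

### 1.1 From the Nishimori line ...

Suppose each edge of a graph carries a noisy measurement of the relative value of two hidden labels. The posterior law of the labels is a spin glass at a particular inverse temperature, the *Nishimori temperature* $\beta_{\rm N}$ [2]. An observer rarely knows it. On a tree it cannot even be estimated, since the measurements are uniformly distributed whenever the labels are.

Dall'Amico, Couillet and Tremblay [1] proposed to read $\beta_{\rm N}$ from the Bethe-Hessian $H_\beta$ [3, 4]. On an Erdős–Rényi graph above the detection threshold, they found that its smallest eigenvalue turns negative as $\beta$ grows and comes back to zero at $\beta_{\rm N}$. Correspondingly, the non-backtracking matrix has a real eigenvalue near $1$, inside its bulk. Their support for this is a perturbative argument at large degree and simulations at bounded degree. They also observed that the eigenvector at $\beta_{\rm N}$ tolerates heterogeneous degrees, which suggests that the law of the graph is irrelevant.

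### 1.2 ... to graphs that are not random

The rigorous theory relies heavily on that law. For sparse random graphs, the non-backtracking spectrum outside the bulk is described in [6, 7, 8]. The Bethe-Hessian at the parameter corresponding to the edge of the bulk is analysed in [9, 10], and Dong and McKenzie [11] determine its outliers and eigenvectors in the block model at every average degree above one. Coste and Zhu [5] locate the inner eigenvalue when the degree is $\gg\log n$.

For a fixed graph, the closest result we know is due to Mohanty, O'Donnell and Paredes [12]. They bound the spectrum of a *uniformly* signed *regular* graph whose balls of radius $\gg(\log\log n)^2$ contain at most one cycle. In our problem the weights are biased and the graph is irregular. Moreover, the relevant point lies inside the bulk, where a bound on the spectral radius gives no information.

### 1.3 Contribution: a relation that does not depend on the graph

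For bounded degrees, couplings bounded away from $0$ and $\infty$, and girth $\gg\log\log n$, we prove the following.

i) $H_\beta\succeq-o(1)$ simultaneously for all $\beta\ge\beta_{\rm N}$. No regularity, expansion or local limit is assumed. The statement can fail at girth $A\log\log n$, however large the constant $A$.

ii) On supercritical graphs, the smallest eigenvalue is negative just below $\beta_{\rm N}$. This gives an estimator of $\beta_{\rm N}$ of any prescribed accuracy.

iii) On supercritical expanders of minimum degree at least two, a small diagonal correction leaves exactly $r$ near-zero modes below a gap, with an explicit overlap. Under a minimum-degree condition no correction is needed, and the inner non-backtracking eigenvalue at $1$ exists.

The proof has two ingredients. The first is algebraic. After a change of weights given by the Gaussian cavity equations, the Nishimori condition makes the *mean* non-backtracking matrix conjugate to a sub-Markov matrix, on every graph. The second is a comparison between powers of a random non-backtracking matrix and powers of its mean, which needs no enumeration of closed walks.

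Several tools are borrowed. Cavity reweighting appears in [16], and as a diagonal congruence in [17]. Our test vectors are related to the linear estimators of [15] and to the Green's function vectors of [11]. Telescoping of non-backtracking powers is used in [6], and decoupling by a random subset is classical [21].

Section 2 sets up the model. Section 3 states and proves the relation. Section 4 applies it to label recovery, with the main proof in Appendix A. Section 5 discusses limitations.

**Notation.** The neighbourhood of $i$ is $\partial i$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ increase and singular values $\mathsf s_1\ge\mathsf s_2\ge\cdots$ decrease. A function on vertices is identified with a diagonal matrix, and is evaluated at $i$ on a directed edge $i\to j$. "Whp" means with probability tending to one as $n\to\infty$. Constants $c,C>0$ depend only on the fixed parameters of the model and on the temperature at hand, unless stated otherwise.

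## 2 Basic properties of the model

### 2.1 Generative model

Let $\Gamma\ne\{I\}$ be a closed subgroup of $U(r)$ acting irreducibly on $\mathbb C^r$. Examples are $\{\pm1\}$, $U(1)$ and $SO(3)$.

**Definition 1.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $n$ vertices, with known coupling strengths $J_e>0$ and hidden labels $\sigma_i\in\Gamma$. On each edge one observes $Y_{ij}=\sigma_is_{ij}\sigma_j^*$. The variables $s_{ij}=s_{ji}^*\in\Gamma$ are independent across edges, with Haar density proportional to $\exp(\beta_{\rm N}J_{ij}\operatorname{Re}\operatorname{tr}s)$.

For $\Gamma=\{\pm1\}$ this is the model of [1], conditioned on the absolute values of the weights. Throughout, $\Gamma$ and $\beta_{\rm N}>0$ are fixed, and the deterministic sequence $(\mathcal G,J)$ satisfies the following.

**Assumption (A).** Degrees are at most $d$ and $0<J_-\le J_e\le J_+$, for constants $d,J_\pm$. The girth divided by $\log\log n$ tends to infinity.

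Let $\vartheta(t)$ be the mean of $r^{-1}\operatorname{Re}\operatorname{tr}s$ under the density proportional to $\exp(t\operatorname{Re}\operatorname{tr}s)$. It is smooth, with $\vartheta(0)=0$, $\vartheta'>0$ and $\vartheta(\infty)=1$. For Ising spins, $\vartheta=\tanh$. Put $\theta_e=\theta_e(\beta)=\vartheta(\beta J_e)$.

**Property 1 (Nishimori identity).** $\mathbb E s_e=\theta_e(\beta_{\rm N})I$.

Indeed, the mean is scalar by Schur's lemma, and real because $s_e^*$ has the law of $s_e$.

### 2.2 Cavity equations and supercriticality

Given $\beta$ and a potential $W:\mathcal V\to[-1,1]$, consider the equations

$$a_{i\to j}=W_i+\sum_{k\in\partial i\setminus j}f_{ik}(a_{k\to i}),\qquad f_e(x)=\frac{\theta_e^2x}{1+(1-\theta_e^2)x}.\tag{1}$$

Each $f_e$ is increasing, concave and bounded on $[0,\infty]$. Nonnegative solutions therefore lie in a fixed interval $[0,C]$, on which $cx\le f_e(x)\le\theta_e^2x$. By monotone iteration, there is a solution between any nonnegative subsolution and any larger supersolution.

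**Property 2.** If $W\ge\eta>0$, the nonnegative solution is unique and increasing in $W$. Iteration from any nonnegative start converges to it geometrically, uniformly in the graph.

*Proof.* The right side $F$ of (1) takes values in $[\eta,C]$. If $x\le\lambda y$ with $\lambda\ge1$, concavity gives
$$F(x)\le\lambda F(y)-(\lambda-1)\eta\le\big(1+(\lambda-1)(1-\eta/C)\big)F(y).\qquad\square$$

For a nonnegative solution, set
$$u_i=\Big(1+W_i+\sum_{k\in\partial i}f_{ik}(a_{k\to i})\Big)^{-1},\qquad q_i=1-u_i .$$
On a given edge $(ij)$, abbreviate $a=a_{i\to j}$ and $a'=a_{j\to i}$, and put
$$\alpha=1+(1-\theta^2)a,\qquad\alpha'=1+(1-\theta^2)a',\qquad Z=(1+a)(1+a')-\theta^2aa'.$$
Direct computation gives

$$u_i=\frac{\alpha'}Z,\qquad u_j=\frac\alpha Z,\qquad\alpha\alpha'-\theta^2=(1-\theta^2)Z,\qquad c(a+a')\le q_i\le C(a+a').\tag{2}$$

**Definition 2.** Let $\bar q_n(\eta)=n^{-1}\sum_iq_i$, computed at $\beta_{\rm N}$ with $W\equiv\eta$. The sequence is *supercritical* if
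$$q_*:=\inf_{0<\eta\le1}\liminf_n\bar q_n(\eta)>0.$$

This is a percolation condition. Open each edge independently with probability $\theta_e(\beta_{\rm N})^2$. Let $p_i(R)$ be the probability that $i$ is connected to distance $R$, and let $\bar p_n(R)$ be its average over $i$.

**Property 3.** For fixed $R$ and large $n$,
$$\bar q_n(\eta)-C_R\eta\le\bar p_n(R)\le2\bar q_n(\eta)+o_R(1),$$
where $o_R(1)\to0$ as $R\to\infty$ at fixed $\eta$. Hence $q_*\le\inf_R\liminf_n\bar p_n(R)\le2q_*$.

*Proof.* The ball of radius $R$ around $i$ is a tree. Give the path from $i$ to $x$ the resistance $\mathbb P(i\leftrightarrow x)^{-1}-1$, and let $\mathcal C$ be the conductance from $i$ to level $R$. Lyons's theorem [14] states that
$$\frac{\mathcal C}{1+\mathcal C}\le p_i(R)\le\frac{2\mathcal C}{1+\mathcal C}.$$
By the series and parallel laws, $\mathcal C=\sum_kf_{ik}(a_{k\to i})$, where $a$ results from $R-1$ iterations of (1) with $W=0$, started at $\infty$. Using $W\equiv\eta$ instead raises these iterates by at most $C_R\eta$. The new iterates decrease to the solution, by Property 2. $\square$

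## 3 The relation between $\beta_{\rm N}$ and the Bethe-Hessian

### 3.1 Preliminaries

**Definition 3.** Let $\omega_{ij}=\omega_{ji}^*$ be a unitary matrix multiplied by a scalar $\tau_{ij}\in[0,1)$. The non-backtracking matrix and the Bethe-Hessian with weights $\omega$ are
$$(B[\omega]g)_{i\to j}=\sum_{k\in\partial i\setminus j}\omega_{ik}g_{k\to i},\qquad(H[\omega]x)_i=x_i+\sum_{k\in\partial i}\frac{\tau_{ik}^2x_i-\omega_{ik}x_k}{1-\tau_{ik}^2}.$$
We use the same notation for scalar weights. We set $H_\beta=H[\theta(\beta)Y]$, which for Ising spins is the matrix of [1].

Conjugation by $\operatorname{diag}(\sigma_i)$ replaces $Y$ by $s$, so in spectral arguments we take $\sigma_i=I$. Then

$$x^*H_\beta x=\sum_{(ij)}\frac{\theta_{ij}}{1-\theta_{ij}^2}|x_i-s_{ij}x_j|^2+\sum_i\Big(1-\sum_{j\in\partial i}\frac{\theta_{ij}}{1+\theta_{ij}}\Big)|x_i|^2.\tag{3}$$

With $v=s_{ij}x_j$, the derivative in one amplitude $\theta=\theta_{ij}$ is

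$$\partial_\theta(x^*H_\beta x)=-\frac{(x_i-\theta v)^*(v-\theta x_i)+(v-\theta x_i)^*(x_i-\theta v)}{(1-\theta^2)^2}.\tag{4}$$

Define
$$(Sx)_{i\to j}=x_i,\qquad(Tg)_i=\sum_{k\in\partial i}\omega_{ik}g_{k\to i},\qquad(Pg)_{i\to j}=\omega_{ij}g_{j\to i},$$
and $Q=(I+P)^{-1}=(I-P)/(1-\tau^2)$. Then $B=ST-P$ and $H=I-TQS$. The next property collects standard consequences of this form of the Watanabe–Fukumizu formula [4]; for (b), see also [18].

**Property 4.**

(a) The maps $g=QSx$ and $x=w+Tg$ are inverse bijections between the solutions of $Hx=w$ and those of $(I-B)g=Sw$. If $H$ is invertible, then $(I-B)^{-1}=Q+QSH^{-1}TQ$.

(b) The number of negative eigenvalues of $H$ is at most the number of eigenvalues of $B$ in $(1,\infty)$, counted with multiplicity.

(c) For nonnegative scalar weights, $H\succ0$ implies that $B$ has spectral radius less than one.

*Proof.* Part (a) follows by substitution.

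For (b), follow $H[z\omega]$ from $z=0$, where it equals $I$, to $z=1$. By (a), its kernel has the same dimension as $\ker(I-zB)$.

For (c), $H$ is positive definite with nonpositive off-diagonal entries, so $x=H^{-1}\mathbf 1$ is positive. The vector $g=QSx$ satisfies $g=\mathbf 1+Bg$. If $g_{i\to j}\le0$, then $x_i\le\tau_{ij}x_j<x_j$, and $g_{k\to i}<0$ for some $k$. Repeating gives an infinite strictly decreasing sequence of entries of $x$, which is impossible. So $g>0$ and $Bg<g$. $\square$

### 3.2 Main result

**Theorem 1.** *Assume (A).*

*(a) For every $\eta>0$, whp $\lambda_1(H_\beta)\ge-\eta$ simultaneously for all $\beta\ge\beta_{\rm N}$.*

*(b) If the sequence is supercritical, there are $c,\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$, whp $\lambda_1(H_{\beta_{\rm N}-\delta})\le-c\delta$. In particular, $\lambda_1(H_{\beta_{\rm N}})\to0$ in probability.*

**Remark 1 (the girth condition is sharp).** For every constant $A$, part (a) fails for some Ising model with $J\equiv1$, degrees at most $3$ and girth at least $A\log\log n$.

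To see this, take a cubic graph of girth at least $g=\lfloor\frac12\log\log n\rfloor$ with $O(2^g)$ vertices [20]. Replace each edge by a path of $L=\lceil3A\rceil$ edges. For large $n$ the result has at most $\sqrt{\log n}$ edges. Fill $n$ vertices with disjoint copies of it, leaving the remainder isolated.

Each copy has $s\equiv1$ with probability at least $2^{-\sqrt{\log n}}$, so whp some copy does. By (3), its indicator has Rayleigh quotient
$$1-\frac{2\theta}{1+\theta}\cdot\frac{3L}{3L-1}.$$
At $\beta=\beta_{\rm N}$ this is a negative constant, provided $\beta_{\rm N}$ is large enough.

### 3.3 Proof of Theorem 1

#### 3.3.1 A change of weights

Given a nonnegative solution of (1), define on each edge
$$\tau_{ij}=\frac{\theta}{\sqrt{\alpha\alpha'}},\qquad t_{i\to j}=\frac\theta\alpha,\qquad t_{j\to i}=\frac\theta{\alpha'}.$$

**Lemma 1.** *The following hold.*

$$H_\beta+W=u^{-1/2}H[\tau s]\,u^{-1/2},\tag{5}$$
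$$B[\tau\theta](\sqrt u\,a)=\sqrt u\,(a-W),\tag{6}$$
$$\big(B[\tau^2](ua)\big)_{i\to j}\le u_i\Big(a_{i\to j}-W_i-c\sum_{k\in\partial i\setminus j}a_{k\to i}^2\Big).\tag{7}$$

*Proof.* By (2),
$$\frac\tau{1-\tau^2}=\frac{\theta\sqrt{u_iu_j}}{1-\theta^2},\qquad\frac{\tau^2}{1-\tau^2}=u_i\Big(\frac{\theta^2}{1-\theta^2}-f(a')\Big).$$
These give the off-diagonal and diagonal entries of (5).

Equation (2) also gives $\tau_{ik}\sqrt{u_k}=t_{k\to i}\sqrt{u_i}$. Now $\theta ta=f(a)$ yields (6), and $t^2a=f(a)/\alpha\le f(a)-ca^2$ yields (7). $\square$

At $\beta_{\rm N}$, Property 1 says that $B[\tau\theta]\otimes I_r$ is the mean of $B[\tau s]$. For $W>0$, equation (6) makes this mean conjugate to a strictly sub-Markov matrix. It remains to control the fluctuations.

#### 3.3.2 Powers of a random non-backtracking matrix

Let $\ell=\lfloor\min(\log n,\text{girth}/3)\rfloor$, so that $\ell/\log\log n\to\infty$.

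**Proposition 1.** *Let $B=B[\tau s]$ with deterministic $\tau_e\in[0,1)$, and let $M=\mathbb EB$. Suppose there are constants $C_0$ and $0<\rho_2<\rho_1$ such that, for all $j\ge0$,*
$$\|M^j\|\le C_0\rho_1^j,\qquad B[\tau^2]^j\mathbf 1\le C_0\rho_2^{2j}\mathbf 1.$$
*Then there is a constant $A=A(C_0,\rho_1,\rho_2,d,r)$ such that, for large $n$ and $2k+j\le\ell$,*
$$\mathbb E\|B^j\|\le(\log n)^A\rho_1^j,\qquad\mathbb E\|B^{2k+j}-B^kM^jB^k\|\le(\log n)^A\rho_2^k\rho_1^{k+j}.$$

*Proof.* Here constants may depend on $C_0,\rho_1,\rho_2$. A subscript $\Omega\subset\mathcal E$ means that the weights on $\Omega$ are set to zero. This preserves the hypotheses, because $M$ is entrywise nonnegative. Put
$$\mathcal N=\max_{\Omega,\ j\le\ell}\rho_1^{-j}\,\mathbb E\|B_\Omega^j\|.$$

*Step 1: decoupling.* Consider $X=B^kM^i(B-M)B^h$, of total length $\ell'\le\ell$. By the girth condition, each block of $X$ comes from at most one path, and this path uses distinct edges.

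Put each edge in $\Omega$ independently with probability $1/\ell$. With probability $\pi=\ell^{-1}(1-\ell^{-1})^{\ell'-1}\ge1/(3\ell)$, the centred edge of a given path lies in $\Omega$ and its other weighted edges do not. Hence
$$X=\pi^{-1}\,\mathbb E_\Omega\sum_{e\text{ directed, in }\Omega}L_e\,(\omega_e-\mathbb E\omega_e)\,R_e .$$
Here $\omega_e$ is the weight carried by the directed edge $e$, and $R_e$ is the block row $e$ of $R=B_\Omega^h$. Likewise $L_e$ is the block column $e$ of $L=B_\Omega^kM_\Omega^iN$, where $N$ is the unweighted non-backtracking matrix.

Uniqueness of paths gives deterministic bounds, the second obtained by reversing paths:
$$\|R_e\|^2\le C_0\rho_2^{2h},\qquad\|L_e\|^2\le dC_0\rho_2^{2(k+i)}.$$

*Step 2: concentration.* Condition on $\Omega$ and on the weights outside $\Omega$. Grouping the two orientations of each edge gives a sum of independent centred matrices $X_e$, with
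$$\Big\|\sum X_eX_e^*\Big\|\le8\|L\|^2\max_e\|R_e\|^2,\qquad\Big\|\sum X_e^*X_e\Big\|\le8\|R\|^2\max_e\|L_e\|^2.$$
For independent centred $D\times D$ matrices, symmetrization and the matrix Khintchine inequality [19, Theorem 4.1.1] give
$$\mathbb E\Big\|\sum X_e\Big\|\le\sqrt{8\log(2D)}\;\mathbb E\max\Big(\Big\|\sum X_eX_e^*\Big\|,\Big\|\sum X_e^*X_e\Big\|\Big)^{1/2}.$$
Therefore
$$\mathbb E\|X\|\le C\ell\sqrt{\log n}\;\mathcal N\,\big(\rho_1^{k+i}\rho_2^h+\rho_2^{k+i}\rho_1^h\big).$$

*Step 3: closing the estimate.* We have
$$B^{2k+j}-B^kM^jB^k=\sum_{i<j}B^kM^i(B-M)B^{k+j-1-i}.$$
In each term, at least $k$ factors stand on either side of the centred one. So

$$\mathbb E\|B^{2k+j}-B^kM^jB^k\|\le C(\log n)^3\,\mathcal N\,(\rho_2/\rho_1)^k\rho_1^{2k+j}.\tag{8}$$

The same bound holds for every $B_\Omega$.

Choose $k_0=O(\log\log n)$ with $C(\log n)^3(\rho_2/\rho_1)^{k_0}\le\frac12$. Use $\|B\|\le d$ for the outer factors $B^{k_0}$ and for powers below $2k_0$. This gives
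$$\mathcal N\le C_0(1+d/\rho_1)^{2k_0}+\mathcal N/2.$$
Thus $\mathcal N\le(\log n)^{O(1)}$, and (8) finishes the proof. $\square$

#### 3.3.3 Positivity for $\beta\ge\beta_{\rm N}$

Fix $\beta\ge\beta_{\rm N}$ and $\eta\in(0,1]$, and solve (1) with $W\equiv\eta$. By Property 1, $0\le M\le B[\tau\theta]\otimes I_r$ entrywise.

The vectors $\sqrt u\,a$ and $ua$ have entries in $[c\eta,C]$. By (6) and (7), the row sums of $M^j$ and of $B[\tau^2]^j$ are at most $C_\eta(1-c\eta)^j$. Reversing paths gives the same bound for column sums, and hence for $\|M^j\|$.

Proposition 1 thus applies with $\rho_2=\sqrt{1-c\eta}$ and any $\rho_1\in(\rho_2,1)$. It gives $\mathbb E\|B^\ell\|\to0$, so whp $B$ has spectral radius less than one. Property 4(b) and (5) then give $H_\beta+\eta\succeq0$.

On a compact interval $[\beta_{\rm N},\beta_1]$, the map $\beta\mapsto H_\beta$ is Lipschitz in norm, uniformly in $n$. A finite net therefore makes the bound uniform on this interval. For $\beta\ge\beta_1$, the first sum in (3) increases with $\beta$, while $\theta_e/(1+\theta_e)\to\frac12$ uniformly in $e$. So $H_\beta\succeq H_{\beta_1}-\eta$ if $\beta_1$ is large. Since $\eta$ is arbitrary, part (a) follows.

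#### 3.3.4 Negativity for $\beta<\beta_{\rm N}$

We first show that many edges carry large messages in both directions.

**Lemma 2.** *There is a constant $\nu$ such that every nonnegative solution of (1) with all $q_i\ge0$ satisfies*
$$\sum_{(ij)}a_{i\to j}a_{j\to i}\ge cn\Big(\frac1n\sum_iq_i\Big)^\nu-C\sum_i|W_i|.$$

*Proof.* Choose an integer $\nu\ge2$ with $d\,\vartheta(\beta J_+)^{2\nu}\le\frac12$, and write $f_{k\to i}=f_{ik}(a_{k\to i})$. Raising (1) to the power $\nu$ and using boundedness gives
$$a_{i\to j}^\nu\le\sum_{k\in\partial i}f_{k\to i}^\nu+C|W_i|+C\sum_{k\ne k'}f_{k\to i}f_{k'\to i}.$$
The last sum equals $\sum_kf_{k\to i}(a_{i\to k}-W_i)$.

Sum over directed edges. The first term on the right contributes at most $\frac12\sum a^\nu$, so
$$\sum a^\nu\le C\sum_{(ij)}a_{i\to j}a_{j\to i}+C\sum_i|W_i|.$$
Conclude using $q_i\le|W_i|+\sum_ka_{k\to i}$ and Jensen's inequality. $\square$

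Next we build $r$ approximate zero modes. Let $\dot H$ be the derivative of $H_{\beta_{\rm N}}$ when the amplitudes move at bounded deterministic speeds $\dot\theta_e$.

**Lemma 3.** *Fix $\eta,\xi'\in(0,1]$ and solve (1) at $\beta_{\rm N}$ with $W\equiv\eta$. There is a random $nr\times r$ matrix $y$, with $r\times r$ blocks $y_i$, with the following property. For any deterministic $V:\mathcal V\to[0,1]$, whp and up to errors of norm at most $\xi'n$,*
$$\sum_iy_i=n\bar q_n(\eta)I,\qquad y^*y=n\bar q_n(\eta)I,$$
$$y^*(H_{\beta_{\rm N}}+V)y=\sum_i\big(\eta(1-q_i)+V_iq_i\big)I,\qquad y^*\dot Hy=\sum_e\dot\theta_e\frac{2\theta aa'}Z\,I.$$

*Proof.* Work first on the universal cover of $\mathcal G$, with independent variables $s_e$. Let $w_i=(\eta+\sqrt\eta\,\chi_i)I$, where the $\chi_i$ are independent uniform signs. Starting from zero, iterate
$$h_{i\to j}=w_i+\sum_{k\in\partial i\setminus j}t_{k\to i}s_{ik}h_{k\to i}.$$

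The summands are independent. By Property 1, the mean $mI$ and the variance $vI=\mathbb E(h-mI)^*(h-mI)$ evolve as
$$m\mapsto\eta+\sum\theta t\,m,\qquad v\mapsto\eta+\sum t^2\big(v+(1-\theta^2)m^2\big).$$
The two linear maps, with coefficients $\theta t$ and $t^2$, contract the norm $\max|x/a|$ by a factor $1-c\eta$. Successive differences of $h$ obey the same recursions without the source. So $h$ converges in $L^2$, uniformly over edges.

Since $\theta ta=t^2a\alpha=f(a)$, the fixed point is $m=v=a$. That is,

$$\mathbb Eh=aI,\qquad\mathbb Eh^*h=a(1+a)I.\tag{9}$$

Set $y_i=u_i\big(w_i+\sum_{k\in\partial i}t_{k\to i}s_{ik}h_{k\to i}\big)$. Its mean is $q_iI$ and its variance is $u_iq_iI$, so $\mathbb Ey_i^*y_i=q_iI$.

Apply Property 4(a) to $g=\sqrt u\,h$. Together with (5), it gives $(H_{\beta_{\rm N}}+\eta)y=w$. Also $\mathbb Ey_i^*w_i=\eta(q_i+u_i)I=\eta I$. Hence $\mathbb E\,y_i^*(H_{\beta_{\rm N}}y)_i=\eta(1-q_i)I$.

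On an edge, write $h=h_{i\to j}$, $h'=s_{ij}h_{j\to i}$ and $v=s_{ij}y_j$. By (2), $y_i=(\alpha'h+\theta h')/Z$ and $v=(\alpha h'+\theta h)/Z$. Therefore
$$\frac{y_i-\theta v}{1-\theta^2}=\frac{(1+a')h-\theta ah'}Z,\qquad\frac{v-\theta y_i}{1-\theta^2}=\frac{(1+a)h'-\theta a'h}Z.$$
Using (9) and $\mathbb Eh^*h'=\theta aa'I$, the mean of (4) is $2\theta aa'Z^{-1}I$.

Finally, stop the iteration at a large fixed depth and run it on $\mathcal G$. By the girth condition, local expectations agree with those of the stopped iteration on the cover. They are thus as close as we wish to the values above. Each quantity in the statement is a sum of bounded terms with a bounded range of dependence, so its variance is $O(n)$. $\square$

To prove (b), let $x$ be the first column of $y$, and take $\dot\theta_e=\theta_e'(\beta_{\rm N})\ge c$. Constants may now depend on $q_*$. For small $\eta$ and $\xi'$, Lemmas 2 and 3 and Taylor's formula give, whp, $|x|^2\le2n$ and
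$$x^*H_{\beta_{\rm N}-\delta}\,x\le n\,(\eta+2\xi'-c\delta+C\delta^2).$$
Take $\delta$ small, and then $\eta,\xi'\ll\delta$. The final assertion of (b) follows from (a) and continuity in $\beta$. This proves Theorem 1. $\square$

### 3.4 Estimating $\beta_{\rm N}$

**Algorithm 1.** Given a tolerance $\varepsilon>0$, return the largest multiple $\hat\beta_{\rm N}$ of $\varepsilon$ at which $\lambda_1(H_\beta)<-\varepsilon$. The search may be cut off at any known upper bound for $\beta_{\rm N}$.

**Corollary 1.** *Assume (A) and supercriticality. There is a constant $C$ such that, for every small $\varepsilon$, whp $\beta_{\rm N}-C\varepsilon\le\hat\beta_{\rm N}\le\beta_{\rm N}$.*

*Proof.* The upper bound is Theorem 1(a). For the lower bound, apply Theorem 1(b) at a grid point with $\delta\in[2\varepsilon/c,\,2\varepsilon/c+\varepsilon]$. $\square$

## 4 Application to label recovery

### 4.1 Isolating the zero modes

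Call the graphs *expanders* if, for a fixed $\gamma>0$ and every real function $\psi$ on $\mathcal V$ with mean $\bar\psi$,
$$\sum_{(ij)}(\psi_i-\psi_j)^2\ge\gamma\sum_i(\psi_i-\bar\psi)^2.$$
Stack the labels into an $nr\times r$ matrix $\sigma$. For $X\in\mathbb C^{nr\times r}$ with orthonormal columns, define
$$\operatorname{Ov}(X)=\frac{\|X^*\sigma\|_F^2}{nr}\in[0,1].$$

Even an expander may contain a small strongly coupled region inside a weakly coupled one. Such a region could carry near-zero modes of its own, and the correction below is designed to lift them.

**Algorithm 2.** The input is a temperature $\beta$ and a small $b>0$.

1. Solve (1) with $W\equiv b^3$, and put $\underline a_i=\min_{j\in\partial i}a_{i\to j}$.
2. Set
$$V_i=b^3+\frac{b\,(2b-\underline a_i)_+}{\max(b,q_i)}\in[b^3,3b].$$
3. Return orthonormal eigenvectors $X$ for the $r$ smallest eigenvalues of $H_\beta+V$.

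**Theorem 2.** *Assume (A), and let the graphs be supercritical expanders of minimum degree at least two. There is $\kappa>0$ such that, for every $\xi>0$ and every sufficiently small $b$, Algorithm 2 at $\beta_{\rm N}$ satisfies whp*
$$0\le\lambda_1\le\lambda_r\le\xi b^2,\qquad\lambda_{r+1}\ge\kappa b^2,\qquad|\operatorname{Ov}(X)-\bar q_n(b^3)|\le\xi,$$
*where the $\lambda_i$ are the eigenvalues of $H_{\beta_{\rm N}}+V$. The overlap bound also holds when Algorithm 2 is run at $\hat\beta_{\rm N}$, provided the tolerance $\varepsilon$ is small enough given $b$ and $\xi$.*

The proof is in Appendix A.

### 4.2 The uncorrected matrix and the inner eigenvalue

**Corollary 2.** *Assume (A). Let the graphs be expanders whose minimum degree satisfies $(d_{\min}-1)\,\vartheta(\beta_{\rm N}J_-)^2>1$. Then the following hold in probability.*

*(a) The $r$ smallest eigenvalues of $H_{\beta_{\rm N}}$ tend to $0$, and the others stay above a positive constant.*

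*(b) The matrix $B[\theta(\beta_{\rm N})Y]$ has at least $r$ real eigenvalues tending to $1$, counted with multiplicity.*

*(c) If the graphs are $d$-regular with $J_e\equiv J_-$, and $\theta=\vartheta(\beta_{\rm N}J_-)$, then the $r$ lowest eigenvectors of $H_{\beta_{\rm N}}$ satisfy*
$$\operatorname{Ov}(X)\to\frac{d\,\big((d-1)\theta^2-1\big)}{(d-1)^2\theta^2-1}.$$

*Proof.* A small constant $a_0>0$ is a subsolution of (1) for every $W\ge0$. So the sequence is supercritical, and $V\equiv b^3$ whenever $b<a_0/2$. Theorem 2 now gives (a).

For (c), let $b\to0$. The messages tend to $a=((d-1)\theta^2-1)/(1-\theta^2)$, and $q_i\to da/(d-1+da)$.

For (b), take $\dot\theta_e=\theta_e$. By Appendix A.4, $X$ is arbitrarily close to the normalized $y$ of Lemma 3, up to a unitary factor. Hence $X^*\dot HX\succeq cI$.

Fix a small $\delta>0$. By (a) and Taylor's formula, whp $H[(1-\delta)\theta s]$ has $r$ negative eigenvalues, while $H[(1+\delta)\theta s]\succ0$. Property 4(a) turns the intervening zero crossings into eigenvalues of $B$ within $O(\delta)$ of $1$. $\square$

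The limit in (c) does not depend on the size of the spectral gap $\gamma$.

### 4.3 Comparison with the Bayes estimator

For Ising spins with independent uniform labels, known bounds show that no method can do much better than Algorithm 2.

Abbe and Boix [13, Theorem 3.6] prove that $\mathbb E\big[\mathbb E(\sigma_i\sigma_j\mid Y)^2\big]\le\mathbb P(i\leftrightarrow j)$ for the percolation of Section 2.2. For vertices at distance more than $2R$, this is at most $p_i(R)p_j(R)$. By Property 3, every unit vector $\hat x(Y)$ therefore satisfies, for each fixed $\eta$,
$$\mathbb E\operatorname{Ov}(\hat x)\le n^{-1}\,\mathbb E\big\|\mathbb E(\sigma\sigma^T\mid Y)\big\|_F\le2\bar q_n(\eta)+o(1).$$
Under the hypotheses of Theorem 2, a single eigenvector thus attains at least half of the optimal overlap, up to $\xi$.

## 5 Conclusion

The return of the Bethe-Hessian to zero at $\beta_{\rm N}$ comes from identity (6), which holds on every graph. Girth is needed to make the mean matrix representative of the random one, and Remark 1 shows how much girth this takes. Expansion is used only to count the zero modes.

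Our hypotheses exclude unbounded degrees, short cycles and Gaussian couplings, so they do not cover the Erdős–Rényi model of [1] itself. We also say nothing about the position of the inner eigenvalue away from the Nishimori line. The dependent weights of nearest-neighbour kernel graphs, raised in [1], would need a replacement for the decoupling in Proposition 1.

## References

[1] L. Dall'Amico, R. Couillet, N. Tremblay. Nishimori meets Bethe: a spectral method for node classification in sparse weighted graphs. arXiv:2103.03561.

[2] H. Nishimori. Internal energy, specific heat and correlation function of the bond-random Ising model. *Prog. Theor. Phys.* 66, 1981.

[3] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. NeurIPS, 2014.

[4] Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. NeurIPS, 2009.

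[5] S. Coste, Y. Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. *Random Matrices Theory Appl.* 10, 2021.

[6] C. Bordenave, M. Lelarge, L. Massoulié. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. arXiv:1501.06087.

[7] L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.

[8] A. Saade, F. Krzakala, M. Lelarge, L. Zdeborová. Spectral detection in the censored block model. arXiv:1502.00163.

[9] L. Stephan, Y. Zhu. Community detection with the Bethe-Hessian. arXiv preprint, 2024.

[10] D. Dong, T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.

[11] D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.

[12] S. Mohanty, R. O'Donnell, P. Paredes. Explicit near-Ramanujan graphs of every degree. arXiv:1909.06988.

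[13] E. Abbe, E. Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

[14] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 1992.

[15] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.

[16] C. Bordenave, B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190, 2019.

[17] Y. Furuta, S. Matsuura. Functional equations for weighted Ihara zeta functions via diagonal congruence. arXiv:2611.36863.

[18] S. Mohanty, P. Raghavendra, D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. STOC, 2024.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[20] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12, 1963.

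[21] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

## Appendix A. Proof of Theorem 2

We work at $\beta_{\rm N}$. Constants may depend on $q_*$ and $\gamma$, but not on $b$ or $\kappa$, provided both are small. The symbols $a$ and $q$ refer to step 1 of Algorithm 2, so $\bar q_n(b^3)\ge q_*/2$ for large $n$.

### A.1 Few vertices are corrected

**Lemma 4.** *For every $\delta>0$ and all sufficiently small $b$, at most $d\delta n$ vertices have $\underline a_i<2b$ once $n$ is large.*

*Proof.* At least $q_*n/4$ vertices have $q_i\ge q_*/4$. By expansion, all but $\delta n$ vertices lie within a bounded distance of this set. By (2), the values of $q$ at neighbours are comparable. So there is $b_1>0$, independent of $b$, such that at most $\delta n$ vertices have $q_i<b_1$.

Suppose $a_{i\to j}<2b$, and follow any non-backtracking path $i_{-1}=j,\ i_0=i,\ i_1,\dots,i_R$. With $\theta_+=\vartheta(\beta_{\rm N}J_+)$, equation (1) gives
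$$a_{i_{t+1}\to i_t}\le Ca_{i_t\to i_{t-1}},\qquad a_{i_t\to i_{t+1}}\le\theta_+^2a_{i_{t-1}\to i_t}+a_{i_t\to i_{t-1}}.$$
Hence $q_{i_R}\le C\theta_+^{2R}+C_Rb$. This is less than $b_1$ if $R$ is large and then $b$ is small.

Since degrees are at least two, the non-backtracking random walk on directed edges is doubly stochastic. In $R$ steps it carries every edge with $a<2b$ into the set of edges whose tail has $q<b_1$. The first set is therefore no larger than the second, which has at most $d\delta n$ elements. $\square$

### A.2 Solving the cavity equations with a negative shift

To show $\lambda_{r+1}\ge\kappa b^2$, we solve (1) with $W=V-\kappa b^2$, which may be negative. For every directed edge,

$$V_i+\sum_{k\in\partial i\setminus j}a_{k\to i}^2\ge cb^2.\tag{10}$$

Indeed, if $\underline a_i\le b$, then $V_i\ge b^2$. Otherwise $\sum_{k\ne j}f(a_{k\to i})\ge b-b^3$.

Let $\hat a\ge a$ solve (1) with potential $V$. It is a supersolution for $W$. On $[0,C]$ we have $f(x/2)\ge f(x)/2+cx^2$, so (10) shows that $\hat a/2$ is a subsolution for $W$ when $\kappa$ is small. We obtain a solution $\tilde a$ for $W$ with $\hat a/2\le\tilde a\le\hat a$.

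Let $\tilde u,\tilde q,\tau$ be the quantities associated with $\tilde a$. They satisfy

$$\tilde q_i\ge cb,\qquad\sum_{(ij)}\tilde a_{i\to j}\tilde a_{j\to i}\ge cn,\qquad B[\tau^2](\tilde u\tilde a)\le(1-c_2b^2)\,\tilde u\tilde a.\tag{11}$$

The first bound follows from (2). If $q_i\ge b$ or $\underline a_i>b$, use $\tilde a\ge a/2$. Otherwise $V_i\ge b$, so $\tilde a_{i\to j}\ge b/2$. The second bound is Lemma 2, since $\tilde q\ge cq$ and $|W|\le3b$. The third follows from (7) and (10).

Since $\tilde a\ge b^3/2$, the second hypothesis of Proposition 1 holds with $\rho_2^2=1-c_2b^2$ and a constant $C_0$ depending on $b$.

### A.3 Counting the negative eigenvalues

**The mean matrix.** Put $\mu=\tau\theta$ and $M_0=B[\mu]$. Then $B=B[\tau s]$ has mean $M=M_0\otimes I_r$.

Let $g=\sqrt{\tilde u}\,\tilde a$ and $\varphi=\tilde q/\sqrt{\tilde u}$. By (6) and Property 4(a), $H[\mu]\varphi=\sqrt{\tilde u}\,W$ and $g=QS\varphi$.

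Write a real vector as the entrywise product $x=\varphi\psi$, and split $\psi=\bar\psi+\psi^\perp$ into its mean and the remainder. Then
$$x^TH[\mu]x=\sum_{(ij)}\frac{\mu_{ij}\varphi_i\varphi_j}{1-\mu_{ij}^2}(\psi_i-\psi_j)^2+\sum_iW_i\tilde q_i\psi_i^2\ \ge\ cb^2|\psi^\perp|^2-\kappa b^2|\psi|^2,$$
where we used $\mu\ge c$, (11) and expansion.

Let $H'=\partial_zH[z\mu]$ at $z=1$. By (4) and (11),
$$-\varphi^TH'\varphi=2\sum_{(ij)}\mu_{ij}g_{i\to j}g_{j\to i}\ge cn.$$
Since $\|H'\|$ and $\max_i\varphi_i$ are bounded, Cauchy–Schwarz gives $-x^TH'x\ge cn\bar\psi^2-C|\psi^\perp|^2$.

Taylor's formula, whose remainder is at most $C\delta^2|\psi|^2$, now yields constants $C_1,c_1$ such that

$$x^TH[(1-\delta)\mu]\,x\ge c\big(b^2|\psi^\perp|^2+\delta n\bar\psi^2\big)\qquad\text{for }C_1\kappa b^2\le\delta\le c_1b^2.\tag{12}$$

As $|x|\le C|\psi|$, this matrix has $\lambda_1\ge c\delta$ and $\lambda_2\ge cb^2$.

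By Property 4(c), the series $G_\delta=\delta\sum_{j\ge0}(1-\delta)^jM_0^j$ converges for these $\delta$. By Property 4(a),

$$\mathsf s_1(G_\delta)\le C_2,\qquad\mathsf s_2(G_\delta)\le C_2\,\delta/b^2.\tag{13}$$

All terms of the series are entrywise nonnegative. Taking $\delta=C_1\kappa b^2$ therefore gives the first hypothesis of Proposition 1, with $\rho_1=(1-C_1\kappa b^2)^{-1}$ and $C_0$ depending on $b$ and $\kappa$.

**A polynomial filter.** Put $\Lambda=2(r+1)$. Choose a constant $\zeta\le\min(c_1,\frac12)$ with $3C_2^2\zeta\le e^{-2\Lambda}$, and require $\kappa\le\zeta/(2C_1)$. Define
$$\delta=\zeta b^2,\qquad D=\Big\lceil\frac2\delta\log\frac1\zeta\Big\rceil,\qquad\Phi(z)=\delta\sum_{j<D}(1-\delta)^jz^j.$$
Then $\frac12\le\Phi(1)\le1$. Since $1-\delta\le(1-\delta/2)^2$, we also have, entrywise,
$$0\le G_\delta-\Phi(M_0)\le2\zeta G_{\delta/2}.$$

By (13), $\mathsf s_1(\Phi(M_0))\le C_2$ and $\mathsf s_2(\Phi(M_0))\le3C_2\zeta$. The product $\mathsf s_1\mathsf s_2$ is submultiplicative, so for all $m\ge1$,

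$$\mathsf s_{r+1}(\Phi(M)^m)=\mathsf s_2(\Phi(M_0)^m)\le e^{-\Lambda m}.\tag{14}$$

**Transfer to the random matrix.** Let $k=\lceil2\Lambda m/(c_2b^2)\rceil$, so that $\rho_2^k\le e^{-\Lambda m}$. Then $2k+mD\le C_3m/b^2$, with $C_3$ independent of $b$ and $\kappa$.

We now fix $\kappa$, also requiring $\kappa\le1/(2C_1C_3)$. This ensures $\rho_1^{2k+mD}\le e^m$. Finally take $m=\lfloor b^2\ell/C_3\rfloor$, so that $m/\log\log n\to\infty$.

Consider $K=B^k\Phi(B)^mB^k$. The coefficients of $\Phi^m$ are nonnegative and sum to at most one. Proposition 1 and Markov's inequality give, whp and with $\mathcal L=(\log n)^{A+1}$,
$$\|B^k\|\le\mathcal L\rho_1^k,\qquad\|K\|\le\mathcal Le^m,\qquad\|K-B^k\Phi(M)^mB^k\|\le\mathcal Le^{(1-\Lambda)m}.$$
With (14), this gives $\mathsf s_{r+1}(K)\le2\mathcal L^2e^{(1-\Lambda)m}$. Hence, for large $n$,
$$\mathsf s_1(K)\cdots\mathsf s_{r+1}(K)\le2\mathcal L^{r+2}e^{-(r+1)m}<2^{-(r+1)m}.$$

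Each eigenvalue of $B$ in $[1,\infty)$ gives an eigenvalue of $K$ of size at least $2^{-m}$. By Weyl's inequality, a product of $r+1$ eigenvalue moduli is at most the product of the $r+1$ largest singular values. So $B$ has at most $r$ eigenvalues in $[1,\infty)$.

By Property 4(b) and (5), $H_{\beta_{\rm N}}+W$ has at most $r$ negative eigenvalues. That is, $\lambda_{r+1}(H_{\beta_{\rm N}}+V)\ge\kappa b^2$.

### A.4 The eigenvectors

Since $V\ge b^3$, Theorem 1(a) gives $H_{\beta_{\rm N}}+V\succeq0$ whp.

Take $y$ from Lemma 3 with $\eta=\xi'=b^3$, and set $\hat y=y/\sqrt{n\bar q_n(b^3)}$. Write $o_b(1)$ for quantities that tend to zero with $b$, uniformly in large $n$.

By the definition of $V$, we have $V_iq_i\le b^3+2b^2\,\mathbf 1\{\underline a_i<2b\}$. Lemmas 3 and 4 therefore give
$$\hat y^*\hat y=I+o_b(1),\qquad\|\hat y^*(H_{\beta_{\rm N}}+V)\hat y\|=o_b(1)\,b^2,\qquad\frac{\hat y^*\sigma}{\sqrt n}=\sqrt{\bar q_n(b^3)}\,I+o_b(1).$$

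The first two relations give $\lambda_r=o_b(1)\,b^2$. Together with positivity and the gap, they also give $\|(I-XX^*)\hat y\|=o_b(1)$. Thus $\hat y=XO+o_b(1)$ for some unitary $O$. The third relation then gives $\operatorname{Ov}(X)=\bar q_n(b^3)+o_b(1)$.

It remains to replace $\beta_{\rm N}$ by $\hat\beta_{\rm N}$. Fix $b$. By Property 2, the messages are approximated by a bounded number of iterations, uniformly in $n$ and in $\beta$ near $\beta_{\rm N}$. So $\beta\mapsto H_\beta+V(\beta)$ is norm-continuous at $\beta_{\rm N}$, uniformly in $n$. Corollary 1, the gap and the Davis–Kahan theorem complete the proof. $\square$
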